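# Small Robust Counterfactual Witnesses for Averaging Graph Neural Networks on Minor-Free Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robust counterfactual witness ($k$-RCW) is a subgraph that reproduces a prediction of a graph neural network (GNN), changes it when removed, and keeps both properties after $k$ edge flips elsewhere. This paper studies when small ones exist. We consider Lipschitz GNNs of fixed depth that average their messages on undirected graphs. The prediction must have a fixed margin $\gamma$ and differ from the prediction for the isolated node. Flips may not insert edges at a node whose edges all lie in the witness. If the neighborhood of the test node $v$ excludes a fixed minor, we compute in polynomial time a $k$-RCW with $O(k+\deg v)$ edges, whatever the size of the graph and its other degrees. This is within a constant factor of the minimum when $k=O(\deg v)$. The hidden constant is doubly exponential in a power of $1/\gamma$, and we prove that on planar graphs it has to be. Without the structural assumption, a fixed four-layer GCN can need 99% of the edges merely to reproduce its prediction at a node of degree one. For graph classes closed under topological minors these are the only two cases, and we determine which one occurs.

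## I. Introduction

Subgraphs are the most common explanations of GNN predictions. Qiu, Wang, Khan and Wu [1] ask that one subgraph be *factual* (it yields the prediction alone), *counterfactual* (its removal changes the prediction) and *robust* (both facts survive $k$ edge flips outside it). Their generator has no size guarantee and may return the whole graph. They leave minimum explanations to future work.

An analyst can use a witness only if it is small. One might expect small witnesses to exist for any GNN that averages over neighbors, since an average can be estimated from a few samples. The following example shows the difficulty.

**Example 1: [Servers with Shared Clients].** Servers $s_1,s_2,\dots$ form a chain in which consecutive servers share many clients. A GNN judges each server by its mix of clients. To reproduce the judgment of $s_1$, a subgraph must keep a fair sample of its clients, with their links to $s_2$. These links are also seen by $s_2$, where they may be a very unfair sample. Repairing $s_2$ takes many more clients, which in turn distort $s_3$. If all servers are close to the test node, the bounded depth of the GNN does not stop this cascade. □

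This leaves two questions. *On which graphs does a confident prediction have a witness whose size does not grow with the graph? Can such a witness be found without searching over disturbances?*

**Contributions.** We study *averaging GNNs*, which include ReLU GCNs, GATs, mean GraphSAGE and APPNPs with bounded features. The depth, the Lipschitz constant and the margin $\gamma$ are fixed. Our upper bounds for RCWs require that isolating the test node changes its label, and that disturbances insert no edge at a node whose edges all lie in the witness (Section II).

(1) We prove a decomposition theorem. The edges of a minor-free graph can be partitioned into pieces of bounded size so that *every* union of pieces touching a given test node is a factual witness for it (Theorem 1 and Lemma 5). The bound depends on neither the degrees nor the width of the GNN.

(2) When the neighborhood of $v$ excludes a fixed minor, we generate a $k$-RCW with $O(k+\deg v)$ edges in polynomial time, without verifying any disturbance (Theorem 2). This approximates the minimum $k$-RCW within a factor $O(1+k/\deg v)$.

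(3) We prove a dichotomy for classes closed under topological minors (Theorems 3 and 4). Call a graph *almost subcubic* if at most one node has degree above three. If the class omits some almost subcubic graph, the bound in (2) holds. Otherwise a fixed GCN has predictions whose factual witnesses all contain 99% of the edges.

(4) On planar graphs, the best constant in (2) is $2^{2^{\gamma^{-\Theta(1)}}}$ (Theorems 2 and 5). Thus the cascade of Example 1 can be stopped, but only at a doubly exponential price in the margin.

**Related Work.** Three lines of work are relevant.

*Explanations for GNNs.* GNNExplainer [2], CF-GNNExplainer [3], CF² [4] and RCExplainer [5] optimize sparsity together with factual, counterfactual or robustness objectives. They do not bound the size that a valid witness needs. Sandrock, Gärtner and Malhotra [6] classify the complexity of exact explanation queries for graph classification and give algorithms on bounded treewidth. Those algorithms require aggregation that caps multiplicities, which excludes averaging. We know of no earlier bound on the size of an RCW for nonlinear GNNs that is independent of the graph size and the maximum degree.

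*Sampling and robustness.* Sato, Yamada and Kashima [7] show that a bounded number of sampled messages approximates an averaging GNN. Their sample is a directed computation tree, whereas a subgraph delivers each retained edge to both ends. Theorem 3 shows that this difference separates constant from linear size. Certificates such as [8] test whether a given prediction is robust. Our rule for protecting nodes is the degree-normalized threshold of Andersen, Chung and Lang [9].

*Sparse graphs.* We use descendants of Baker's layering technique [10]–[14] as black boxes. Our merging procedure is modeled on the recursion that bounds Graver bases of integer programs of small dual treedepth [15], [16]. We replace its exact zero sums by discrepancy halving [17], which removes the dependence on dimension. The weighted binary tree in Theorem 5 is borrowed from [13].

## II. Preliminaries

### A. Graphs and Graph Neural Networks

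**Graphs.** A graph $G=(V,E)$ is finite, simple and undirected. Each node $u$ has a feature vector $x_u$. Subgraphs keep all nodes and features, so we identify them with their edge sets. We write $N[u]$ for the closed neighborhood of $u$ and $d_u=|N[u]|=\deg u+1$. The matrix $P_G$ averages over $N[u]$. It is the transition matrix of a random walk.

An *elimination forest* of height $D$ is a rooted forest on $V$ with at most $D$ nodes on each root-to-leaf path, in which every edge of $G$ joins an ancestor to a descendant. The least such $D$ is the *treedepth* of $G$. A *topological minor* of $G$ is a graph that has a subdivision contained in $G$.

**Averaging GNNs.** An averaging GNN with $L$ layers sets $h^0_u=x_u$ and computes

$$h^i_u=\varphi_i\Big(h^{i-1}_u,\ \frac1{d_u}\sum_{w\in N[u]}\psi_i(h^{i-1}_u,h^{i-1}_w),\ d_u^{-1/2}\Big).$$

All vectors lie in Euclidean spaces of arbitrary dimension. We require $\|\psi_i\|\le1$, and that $\varphi_i,\psi_i$ be $\lambda$-Lipschitz in each argument, where $\lambda\ge1$. Maps that are Lipschitz on the values that actually occur can be extended to the whole space. Put

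$$\Lambda=(3\lambda^2)^L.$$

For bounded features, this covers the following models after rescaling the messages.

- Mean GraphSAGE without embedding normalization [18], and row-normalized APPNP [19] with finitely many propagation steps, are of this form.
- For GAT [20], let $\psi_i$ return the unnormalized attention weight and the weighted message, and let $\varphi_i$ divide.
- For a ReLU GCN [21], divide the embedding of each node $u$ by $\sqrt{d_u}$. The resulting matrices satisfy
$$Y^0_u=x_u/\sqrt{d_u},\qquad Y^i=\mathrm{ReLU}(P_G\,Y^{i-1}\Theta^i).\tag{1}$$
One extra layer computes $Y^0$. The division changes no label, and we measure GCN margins after it.

**Classification.** The logits of $v$ are $z_G(v)=h^L_v$. The label $M(v,G)$ is the index of the largest logit, with ties going to the larger index. The node has *margin* $\gamma\in(0,1]$ if its largest logit exceeds all others by at least $\gamma$. A change of norm less than $\gamma/2$ in $z_G(v)$ then preserves the label.

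### B. Explanation Structures

**Witnesses.** Let $v$ be a non-isolated test node with label $l=M(v,G)$. Following [1], a subgraph $W$ is

1. a *factual witness* if $M(v,W)=l$;
2. a *counterfactual witness* if in addition $M(v,G\setminus W)\ne l$;
3. a *$k$-RCW* if for every $\widetilde G$ obtained by a $k$-disturbance, $M(v,\widetilde G)=l$ and $W$ is a counterfactual witness in $\widetilde G$.

A *$k$-disturbance* flips at most $k$ node pairs. It may remove any edge outside $W$. It may insert any edge, except at a node that is *sealed*, meaning that all its edges in $G$ lie in $W$.

The exception is our addition to [1]. Without it, an adversary can attach $k$ arbitrary nodes to $v$ whichever edges the witness contains. Our model includes all removal-only disturbances, and our lower bounds use removals only.

**Edge-dependent predictions.** We call $v$ *edge-dependent* if $M(v,\emptyset)\ne l$, that is, if the GNN gives the isolated node another label. Here we evaluate the GNN on the isolated node, whereas [1] fixes this case by convention. If $v$ is not edge-dependent, the empty subgraph is already factual, and $G$ itself is not counterfactual.

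## III. Sensitivity of Predictions

We first bound the effect of replacing $G$ by another graph $H$ on the same nodes. Write $\psi_i(u,w)$ for $\psi_i(h_u^{i-1},h_w^{i-1})$, with the embeddings computed in $G$. The *residual* of $H$ at $u$ is

$$r(u)=\max_i\Big\|\operatorname*{avg}_{w\in N_H[u]}\psi_i(u,w)-\operatorname*{avg}_{w\in N_G[u]}\psi_i(u,w)\Big\|+\big|d_H(u)^{-1/2}-d_G(u)^{-1/2}\big|.$$

It is at most 3. The next lemma is a standard error propagation estimate.

**Lemma 1:** *$\|z_H(v)-z_G(v)\|\le\Lambda\sum_{j<L}(P_H^jr)(v)$.*

**Proof:** Let $e_i(u)$ be the distance between the layer-$i$ embeddings of $u$ in the two graphs, so $e_0=0$. The Lipschitz conditions give

$$e_i\le\lambda e_{i-1}+\lambda^2(e_{i-1}+P_He_{i-1})+\lambda r\le\lambda r+3\lambda^2Qe_{i-1},$$

where $Q=(2I+P_H)/3$. Hence $e_L\le\lambda\sum_{j<L}(3\lambda^2)^jQ^jr$. Each $Q^j$ here is a convex combination of $P_H^0,\dots,P_H^{L-1}$, and $\lambda\sum_{j<L}(3\lambda^2)^j\le\Lambda$. □

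Define the *walk weight* $\mu_v(u)=\sum_{j<L}P_G^j(v,u)$. Its total is $L$, and it vanishes beyond distance $L$ from $v$.

**Lemma 2:** *If $G'$ is obtained from $G$ by flipping a set $F$ of pairs, then*

$$\|z_{G'}(v)-z_G(v)\|\le3\Lambda\sum_{\{u,w\}\in F}\Big(\frac{\mu_v(u)}{d_u}+\frac{\mu_v(w)}{d_w}\Big).$$

*Consequently, on any graph, every counterfactual witness for a node $v$ of margin $\gamma$ has at least $\gamma d_v/(12\Lambda L)$ edges.*

**Proof:** Suppose $u$ lies in $f$ flipped pairs, and let $N,N'$ be its closed neighborhoods in $G,G'$. The uniform distributions on them have total variation distance

$$1-\frac{|N\cap N'|}{\max(|N|,|N'|)}\le\frac f{d_u}.$$

The degree term of the residual is at most $1-\min(|N|,|N'|)/\max(|N|,|N'|)\le f/d_u$. So $r(u)\le3f/d_u$. Apply Lemma 1 with $(G',G)$ in place of $(G,H)$.

The walk is reversible, so $d_vP_G^j(v,u)=d_uP_G^j(u,v)\le d_u$, and thus $\mu_v(u)/d_u\le L/d_v$. Removing $W$ therefore moves the logits by at most $6\Lambda L|W|/d_v$. This must be at least $\gamma/2$ if the label changes. □

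## IV. Balanced Partitions

Our main structural result is the following.

**Theorem 1:** *Let $G$ be any graph, and let $B\subseteq V$ be such that $G-B$ has an elimination forest of height $D$. Put*

$$\varepsilon=\frac{\gamma}{75\Lambda L^3},\qquad s=(200/\varepsilon^2)^{2^D-1}.$$

*For every averaging GNN, $E$ has a partition into pieces of at most $s$ edges with the following property. If $v$ has margin $\gamma$ and $\mu_v(B)\le\gamma/(15\Lambda L)$, then every union of pieces that contains an edge at $v$ is a factual witness for $v$. Given the forest, the partition can be computed in polynomial time.*

Running times count arithmetic operations and evaluations of $\varphi_i,\psi_i$. We first construct the partition and then analyze it.

### A. Construction

Consider items with positive integer weights $c_i$ and vectors $b_i$ satisfying $\|b_i\|\le c_i$. A set $J$ of items has *weight* $c(J)=\sum_{i\in J}c_i$ and *mean* $\sum_{i\in J}b_i/c(J)$.

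**Lemma 3:** *Let $0<\varepsilon\le1$ and $c_i\le a$ for all $i$. In polynomial time, the items can be partitioned into blocks of weight at most $200a/\varepsilon^2$ so that one of the following holds. Either there is only one block, or every block has weight at least $\varepsilon^{-2}$ and a mean within $\varepsilon$ of the overall mean.*

**Proof:** Start with one block. While some block $J$ has weight above $T=200a/\varepsilon^2$, split it as follows. Choose signs one at a time so that each signed vector $\pm(b_i,c_i)$ has a nonpositive inner product with the sum of the earlier ones. The signed sum $(\Delta_b,\Delta_c)$ then satisfies

$$\|\Delta_b\|^2+\Delta_c^2\le\sum_{i\in J}2c_i^2\le2a\,c(J).$$

Its norm is thus at most $\rho\,c(J)$, where $\rho=\sqrt{2a/c(J)}<\varepsilon/10$. Split $J$ by sign. Each half has weight between $0.45\,c(J)$ and $0.55\,c(J)$. Its mean differs from that of $J$ by at most

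$$\frac{\|\Delta_b\|+|\Delta_c|}{c(J)-|\Delta_c|}\le2\rho.$$

Along a chain of splits, $\rho$ grows by a factor of at least $0.55^{-1/2}>4/3$ and stays below $\varepsilon/10$. So the mean moves by at most $2\cdot4\cdot\varepsilon/10<\varepsilon$ in total. A block created by a split has weight at least $0.45T\ge\varepsilon^{-2}$. □

Suppose each edge $uw$ carries vectors $m(u,w)$ and $m(w,u)$ of norm at most 1. An edge set $R$ is *balanced at $u$* if one of the following holds:

- $R$ contains no edge at $u$;
- $R$ contains all edges at $u$;
- $R$ contains at least $\varepsilon^{-2}$ edges at $u$, and the average of $m(u,\cdot)$ over them is within $\varepsilon$ of its average over all edges at $u$.

A union of *disjoint* sets balanced at $u$ is again balanced at $u$. This is why we look for a partition: work done at one node is never undone by merging pieces for another.

**Lemma 4:** *With $G,B,D,s$ as in Theorem 1, and for any such vectors, $E$ can be partitioned in polynomial time into pieces of at most $s$ edges, each balanced at every node outside $B$.*

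**Proof:** Start with single edges as pieces. Process the nodes of the forest in $D$ rounds, one depth per round, deepest first.

To process $u$, treat each piece with an edge at $u$ as an item. Its weight is its number of edges at $u$, and its vector is the sum of $m(u,\cdot)$ over these edges. Apply Lemma 3 and merge the pieces within each block. All pieces are now balanced at $u$, and later merges preserve this.

It remains to bound the sizes. Let $T_y$ be the subtree rooted at $y$. We maintain the invariant that every edge of a piece formed at $y$ has an end in $T_y$.

Suppose that, when $u$ is processed, a piece formed earlier at $y$ has an edge at $u$. Since $y$ is at least as deep as $u$, we have $u\notin T_y$. So this edge joins $u$ to a node of $T_y$. By the definition of an elimination forest, $u$ is a proper ancestor of $y$. Hence $T_y\subseteq T_u$, which preserves the invariant, and the piece was formed in an earlier round.

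Let $s_i$ bound the piece sizes after round $i$, with $s_0=1$. In round $i$ we may take $a=s_{i-1}$. A block then has at most $200s_{i-1}/\varepsilon^2$ items, each with at most $s_{i-1}$ edges. So we may take $s_i=(200/\varepsilon^2)s_{i-1}^2$, which gives $s_D=s$. □

### B. Analysis

The nodes of $B$ are not balanced. They have little walk weight in $G$, but Lemma 1 uses the walk in the *subgraph*, which might be drawn toward them. To prevent this, we also balance the probabilities of reaching $B$.

**Proof of Theorem 1:** Let $f_j(u)$ be the probability that the walk in $G$ from $u$ is in $B$ at one of the times $0,\dots,j$. Apply Lemma 4 with

$$m(u,w)=\frac1{\sqrt{2L}}\big(\psi_1(u,w),\dots,\psi_L(u,w),\,f_0(w),\dots,f_{L-1}(w)\big).$$

Let $H$ be a union of pieces. Call a node *active* if it has an edge in $H$. A walk in $H$ from an active node visits only active nodes.

Let $u\notin B$ be active. If $H$ contains all edges at $u$, its neighborhood averages are exact. Otherwise $d_G(u)\ge d_H(u)>\varepsilon^{-2}$. For each of the $2L$ functions listed in $m$, the averages over the open neighborhoods of $u$ in $G$ and $H$ differ by at most $\sqrt{2L}\,\varepsilon$. Including $u$ itself adds at most $2\varepsilon^2$. The degree term of the residual is at most $\varepsilon$. With $\beta=5L\varepsilon$, we obtain in both cases

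$$r(u)\le\beta,\qquad(P_Hf_j)(u)\le(P_Gf_j)(u)+\beta\quad(j<L).\tag{2}$$

Let $f'_j$ be the analogue of $f_j$ for the walk in $H$. We claim that $f'_j\le f_j+j\beta$ at active nodes, for $j<L$. This is clear for $j=0$, and on $B$ both functions equal 1. At an active node outside $B$, induction and (2) give

$$f'_j=P_Hf'_{j-1}\le P_Hf_{j-1}+(j-1)\beta\le P_Gf_{j-1}+j\beta=f_j+j\beta.$$

Now let $v$ be active. We have $r\le\beta+3\cdot\mathbf 1_B$ on active nodes, and $f_{L-1}(v)\le\mu_v(B)$. So for $j<L$,

$$(P_H^jr)(v)\le\beta+3f'_{L-1}(v)\le3L\beta+3\mu_v(B).$$

By Lemma 1,

$$\|z_H(v)-z_G(v)\|\le15\Lambda L^3\varepsilon+3\Lambda L\,\mu_v(B)\le2\gamma/5.$$

The label is therefore preserved. □

## V. Generating Small Robust Witnesses

**Theorem 2:** *Fix $t\ge2$, $L$, $\lambda$ and $\gamma,\delta\in(0,1]$. There is a constant $C$ for which the following holds for every averaging GNN with parameters $L,\lambda$. Let $V_T$ be a set of test nodes of margin $\gamma$, and suppose that the nodes within distance $L$ of $V_T$ induce a $K_t$-minor-free graph. In polynomial time one can compute a set $V'\subseteq V_T$ that omits fewer than $\delta|V_T|$ nodes, together with*

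*(a) a subgraph with at most $C|V_T|$ edges that is a factual witness for every $v\in V'$;*

*(b) for a given $k$, a subgraph with at most $C\sum_{v\in V_T}(k+\deg v)$ edges that is a $k$-RCW for every edge-dependent $v\in V'$.*

*For fixed $t,L,\lambda$, one can take $C=2^{2^{O((\gamma\delta)^{-(t-1)})}}$.*

For a single test node, $\delta=1$ gives $V'=V_T$. The proof uses three known results.

- **(F1)** For each $t\ge2$ there is an integer $c_t$ with the following property. For every $K_t$-minor-free graph and integer $q\ge1$, there is a random node set that contains each node with probability at most $1/q$ and whose removal always leaves treedepth at most $c_tq^{t-1}$ [14, Theorem 9.1], building on [13].
- **(F2)** For fixed $t$ and $q\ge2$, the nodes of a $K_t$-minor-free graph can be partitioned in polynomial time into $q$ parts so that removing any one part leaves bounded treewidth [11], [12].
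- **(F3)** On graphs of bounded treewidth, a minimum-weight node set with a fixed monadic second-order property can be found in polynomial time [22].

**Lemma 5:** *Under the hypotheses of Theorem 2, for fixed $q\ge2$, one can find in polynomial time a set $B$ with $\sum_{v\in V_T}\mu_v(B)\le2L|V_T|/q$, and an elimination forest of $G-B$ of height $D=c_tq^{t-1}$.*

**Proof:** Give node $u$ the weight $\sum_{v\in V_T}\mu_v(u)$. The total weight is $L|V_T|$. First put into $B$ all nodes farther than $L$ from $V_T$, which have weight zero. Next add the lightest part from (F2).

What remains has bounded treewidth. For fixed $D$, the property "removing this set leaves treedepth at most $D$" is expressible in monadic second-order logic. Use (F3) to add a lightest such set. By (F1), it carries at most a $1/q$ fraction of the total weight. The forest is found by recursively trying all roots in each component, which takes polynomial time for fixed $D$. □

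**Algorithm SmallRCW.**

1. Compute the embeddings in $G$ and the weights $\mu_v$ for $v\in V_T$.
2. Find $B$ by Lemma 5 with $q=\lceil30\Lambda L^2/(\gamma\delta)\rceil$. Set $V'=\{v\in V_T:\mu_v(B)\le\gamma/(15\Lambda L)\}$.
3. Partition $E$ into pieces by Theorem 1.
4. For each $v\in V_T$, set $U_v=\{v\}\cup\{u:24\Lambda k\,\mu_v(u)>\gamma d_u\}$.
5. Return $V'$ and the union $W$ of all pieces that have an edge at a node of some $U_v$.

**Proof of Theorem 2:** By Markov's inequality, $V'$ omits fewer than $\delta|V_T|$ nodes. For (a), take one piece at each test node and apply Theorem 1. For (b), let $v\in V'$ be edge-dependent with label $l$, and let $\widetilde G$ result from a $k$-disturbance.

*Factual.* $W$ is a union of pieces and has an edge at $v$. So $M(v,W)=l$ by Theorem 1.

*Robust.* Every node of $U_v$ is sealed, so no flipped pair has an end in $U_v$. If $k\ge1$, each end $u$ of a flipped pair thus satisfies $\mu_v(u)/d_u\le\gamma/(24\Lambda k)$. By Lemma 2, the logits move by at most $\gamma/4$. Hence $M(v,\widetilde G)=l$.

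*Counterfactual.* Since $v$ is sealed, it is isolated in $\widetilde G\setminus W$. Its label there is $M(v,\emptyset)\ne l$.

*Size.* Since $\mu_v$ has total $L$, at most $\deg v+24\Lambda Lk/\gamma$ edges meet $U_v$. Each brings in one piece. So $C=24\Lambda Ls/\gamma$ suffices, with $s$ from Theorem 1 and $D=c_tq^{t-1}$. □

Every $k$-RCW is a counterfactual witness, so Lemma 2 gives the following guarantee for minimum explanations.

**Corollary 1:** *For a single edge-dependent test node $v$ under the hypotheses of Theorem 2, SmallRCW returns a $k$-RCW whose size is within a factor $O(1+k/\deg v)$ of the minimum.*

**Remarks.** The term $k$ in Theorem 2 is needed even on trees. Attach $v$ to a node $c$ that also has $k$ red and $k$ blue leaves. Let $v$ receive class 1 when more than $1/8$ of $N[c]$ is red. If $W$ has fewer than $k/8$ red edges, removing the other red edges changes the label.

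Averaging is needed too. Give $c$ one more red leaf than blue leaves, and let a sum-aggregation GNN test whether the red leaves are a strict majority. Every 1-RCW then contains all red edges, however many there are.

## VI. Lower Bounds and a Dichotomy

### A. Witnesses of Linear Size

**Theorem 3:** *For every $\eta\in(0,1)$ there are a four-layer ReLU GCN, a constant $\gamma>0$, and arbitrarily large almost subcubic graphs with the following property. Each has an edge-dependent test node of degree one and margin $\gamma$, all of whose factual witnesses have more than $(1-\eta)|E|$ edges.*

**Proof:** There are a constant $\chi\in(0,1]$ and arbitrarily large cubic graphs $X$ on $n$ nodes with $e(S,\bar S)\ge\chi\min(|S|,|\bar S|)$ for all node sets $S$ [23]. Here $e(S,\bar S)$ counts the edges leaving $S$, and $e(S)$ will count those inside it. Put $\kappa=\chi\eta/4$.

*The graph.* Call the nodes of $X$ *branch nodes*, with feature $(1,0)$. Subdivide each edge by a *middle node*, with feature $(0,1)$. Join a new node $c$ to all middle nodes, and attach the test node $v$ to $c$. Both $c$ and $v$ have feature $(0,0)$. Only $c$ has degree above three, and $|E|=9n/2+1$.

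Let $H$ be any subgraph. In the rest of the proof, degrees and $P=P_H$ refer to $H$. A branch node is *full* if it has three neighbors in $H$ and each of them has three neighbors in $H$.

*The first layer detects full nodes.* In the notation of (1), write $(p_u,q_u)=(PY^0)_u$. With $\sigma=\mathrm{ReLU}$, the first layer outputs $p$ and the three ReLU terms of

$$\tau=80\big[\sigma(q-2.9p)-2\sigma(q-3p)+\sigma(q-3.1p)\big].$$

This function vanishes unless $p>0$ and $2.9<q/p<3.1$. We check each kind of node.

- At $c$ and $v$, we have $p=0$.
- At a middle node with $p>0$, we have $q/p\le\sqrt2$.
- At a branch node $a$, we have $p_a=d_a^{-3/2}$ and $q_a/p_a=\sum_{u\sim a}\sqrt{d_a/d_u}$, where $2\le d_u\le4$. With at most two neighbors, the ratio is at most $2\sqrt{3/2}<2.9$. With three neighbors but $a$ not full, it is at least $2+\sqrt{4/3}>3.1$. If $a$ is full, then $(p_a,q_a)=(1/8,3/8)$ and $\tau_a=1$.

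So $\tau$ is the indicator of the set $S$ of full nodes.

*The output.* The other three layers average the two nonnegative channels $\tau$ and $(2-\kappa)p$. These give the logits of classes 1 and 2. Thus $z_1-z_2=(P^3y)(v)$, where $y=\tau-(2-\kappa)p$.

If $vc\notin H$, both logits vanish and the label is 2. Otherwise, since $y_v=y_c=0$, expanding the three steps gives

$$z_1-z_2=\frac1{2d_c}\sum_{\text{middle }u\sim c}\Big[(Py)(u)+\Big(\frac12+\frac1{d_c}\Big)y_u\Big].\tag{3}$$

For $H=G$, each summand equals $\kappa/4-(2-\kappa)/(4d_c)$. So (3) tends to $\kappa/8$ as $n$ grows. For large $n$, the node $v$ has label 1 and margin $\gamma=\kappa/10$, and it is edge-dependent.

For general $H$, suppose the middle node $u$ subdivides an edge of $X$ with $j$ full ends. If $j=0$ and $u$ occurs in (3), its summand is at most 0. If $j\ge1$, then $u$ has all three of its edges, so it occurs in (3). Moreover $p_u\ge1/4$, and both its branch neighbors have $p\ge1/8$. Its summand is then at most

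$$\frac j4-\frac{2-\kappa}8-\frac{2-\kappa}8=\frac{j-2+\kappa}4.$$

Summing gives

$$8d_c(z_1-z_2)\le\kappa\,e(S)-(1-\kappa)\,e(S,\bar S).$$

If $|S|\le(1-\eta)n$, then $e(S,\bar S)\ge\chi\eta|S|$. Also $e(S)\le3|S|/2$. The right side is then at most $(3/8-3/4)\chi\eta|S|\le0$, and the label is 2.

A factual witness therefore has $|S|>(1-\eta)n$. It contains $vc$ and all three edges of at least $3|S|/2$ middle nodes. This is more than $(1-\eta)|E|$ edges. □

### B. The Dichotomy

**Theorem 4:** *Let $\mathcal C$ be a class of graphs closed under topological minors.*

*(a) Suppose some almost subcubic graph is not in $\mathcal C$. Then for every averaging GNN and every $\gamma$ there is a constant $C$ with the following property. Every test node $v$ of margin $\gamma$ in a graph of $\mathcal C$ has a factual witness with at most $C$ edges. If $v$ is edge-dependent, it has a $k$-RCW with at most $C(k+\deg v)$ edges for every $k$. Both can be found in polynomial time.*

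*(b) Otherwise there are a fixed GCN, a fixed margin, and arbitrarily large graphs in $\mathcal C$ in which every factual witness for some test node of degree one and of that margin contains 99% of the edges.*

**Proof:** Part (b) is Theorem 3. For (a), let $J\notin\mathcal C$ be almost subcubic with $g$ nodes, and put $t=(2Lg+1)^L+1$. By Theorem 2, it suffices to show that no ball of radius $L$ in a graph of $\mathcal C$ has a $K_t$ minor.

Suppose the ball around $v$ has one. Choose a representative in each of its $t$ branch sets. In a breadth-first tree from $v$, keep only the paths to the representatives. The resulting tree has depth at most $L$ and at least $t$ nodes. So some node $c$ has more than $2Lg$ children.

From each child of $c$, follow a downward path $R_i$ to a representative, and let $S_i$ be the branch set of that representative. These paths are disjoint and have at most $L$ nodes each. Discard the index with $c\in S_i$, if there is one. At least $2Lg$ indices remain.

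Say that $i\ne j$ conflict if $R_i$ meets $S_j$ or $R_j$ meets $S_i$. Each path meets at most $L-1$ branch sets other than its own, so the conflict graph has average degree at most $2L-2$. By Turán's theorem, some $g$ indices have no conflicts among them. The corresponding sets $R_i\cup S_i$ are disjoint, connected and pairwise adjacent. Each avoids $c$ and is adjacent to $c$.

Represent a node of maximum degree in $J$ by $c$, and every other node by one of these sets. Choose a connecting edge for each edge of $J$. Within each set, at most three ends of chosen edges must be joined, and a minimal tree that joins them is a subdivided star. We obtain a subdivision of $J$, so $J\in\mathcal C$, a contradiction. □

Case (a) includes every proper minor-closed class and every class of bounded degree. Theorem 3 shows that adding one node to a graph of bounded degree can destroy the conclusion.

### C. The Dependence on the Margin

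**Theorem 5:** *There is a fixed five-layer averaging GNN with the following property. For every $n\ge3$, put $\gamma=1/(72(n+1))$ and $k=3(n+1)2^n$. Some planar graph has an edge-dependent test node of margin $\gamma$ and degree $2k$, all of whose $k$-RCWs have at least $2^{2^n}$ edges.*

Hence the constant in Theorem 2(b) must be $2^{2^{\Omega(1/\gamma)}}$, even for one test node in a planar graph. The proof builds the cascade of Example 1 so that it cannot be interrupted cheaply.

**Proof:** *The graph.* Take a complete binary tree with levels $0,\dots,n$. Give each tree node $a$ three *hubs* $a^1,a^2,a^3$. List the hubs recursively: $a^1$, the hubs of the left subtree, $a^2$, the hubs of the right subtree, $a^3$. Call this list $u_1,\dots,u_N$, and append one more node $u_{N+1}$.

Each hub $u_i$ has two outgoing arcs. The first goes to $u_{i+1}$. The second goes to the next hub of the same tree node if there is one, and to $u_{i+1}$ otherwise. Each hub has at most three incoming arcs, all from earlier hubs.

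The hubs of any subtree containing the root form a directed path in list order, since the second arcs skip missing children. If the hubs are placed on a line in order, the arcs can be drawn above it without crossings.

Replace each arc leaving $u_i$ by $m_i=2^{n+2}20^i$ parallel undirected paths of three edges. On each path, call the inner node next to $u_i$ a *tail* and the other a *head*.

Place $v$ below the line. Join it to each hub of level $j$ by $2^{n-j}$ red and $2^{n-j}$ blue paths of two edges, and call their inner nodes *spokes*. The graph is planar and has $k$ spokes of each color. Features record the role of each node, the color of each spoke, and whether a tail belongs to a first or a second arc. The node $v$ also carries the number $\gamma$.

*The GNN.* Each layer passes on the features and computes one further value.

1. A head takes value 1 if it has both its edges, and 0 otherwise.
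2. A tail takes value 1 if it is adjacent to a head of value 1, and 0 otherwise.
3. A hub $u$ computes the fractions $F_1,F_2$ of $N[u]$ that are tails of value 1 on its first and second arcs, and the fraction $F_0$ that are heads. Its value is $\min(12F_1-3,\,12F_2-3,\,3-24F_0)$, clipped to $[0,1]$.
4. A spoke takes three times the value of its hub divided by its own $d_u$, clipped to $[0,1]$. It takes 0 if the edge to the hub is missing.
5. The node $v$ sums the values of its red neighbors and divides by $d_v$ to get $F_{\rm red}$, and likewise gets $F_{\rm blue}$. Its logits are $\min(F_{\rm red},F_{\rm blue})$ and $1/2-2\gamma$.

Heads, tails and spokes have $d_u\le3$. So every step is a Lipschitz function of the node's features, neighborhood averages and $d_u^{-1/2}$, with constants independent of $n$.

In $G$, the closed neighborhood of $u_i$ has $2m_i$ tails, at most $0.15m_i$ heads, and at most $0.05m_i$ other nodes. Thus $F_1,F_2>1/3$ and $F_0<1/12$, so all hubs and spokes have value 1. Hence

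$$F_{\rm red}=F_{\rm blue}=\frac12-\frac1{4k+2}\ge\frac12-\gamma.$$

So $v$ has label 1 and margin $\gamma$. The isolated node has label 2.

*Most hubs are good.* Let $W$ be a $k$-RCW. Suppose it omits $\rho$ edges from $v$ to red spokes. Removing them is a $k$-disturbance, after which

$$F_{\rm red}\le\frac{k-\rho}{2k-\rho}\le\frac12-\frac\rho{4k}.$$

So $\rho\le8\gamma k$. The same holds for blue, and $v$ has at least $2k(1-8\gamma)$ neighbors in $W$.

Call a hub *good* if its value in $W$ is positive, and *bad* otherwise. Since $W$ is factual, $F_{\rm red}+F_{\rm blue}\ge1-4\gamma$ in $W$. So at least $2k(1-12\gamma)$ spokes belong to good hubs, and at most $24\gamma k=2^n$ belong to bad hubs.

A hub has twice as many spokes as its tree node has descendant leaves. Therefore at least $2^{n-1}$ leaves have only good hubs on their paths to the root. These paths form a subtree containing the root. Its hubs give a directed path of more than $2^n$ good hubs.

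*Degrees double along this path.* Let $u\to w$ be an arc between good hubs, and measure degrees in $W$. Since $u$ is good, $W$ contains more than $d_u/4$ complete paths of this arc. Each supplies a head adjacent to $w$. Since $w$ is good, it has fewer than $d_w/8$ adjacent heads. Thus $d_w>2d_u$. The path has at least $2^n$ arcs, so its last hub has at least $2^{2^n}$ edges in $W$. □

## VII. Conclusion

For averaging GNNs of fixed depth, a confident, edge-dependent prediction whose neighborhood excludes a fixed minor has a $k$-RCW with $O(k+\deg v)$ edges, provided that disturbances respect sealed nodes. Such a witness can be generated in polynomial time. Among classes closed under topological minors, this bound fails exactly when the class contains all almost subcubic graphs.

The constants are far too large for SmallRCW to be practical as stated, and Theorem 5 shows that no generator can avoid a doubly exponential constant in the worst case. Two questions remain open. One is to characterize the classes with small witnesses when only closure under subgraphs is assumed. The other is to approximate minimum RCWs within a constant factor when $k$ is much larger than $\deg v$.

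## References

[1] D. Qiu, M. Wang, A. Khan, and Y. Wu, "Generating robust counterfactual witnesses for graph neural networks," ICDE, 2024. arXiv:2404.19519.

[2] R. Ying, D. Bourgeois, J. You, M. Zitnik, and J. Leskovec, "GNNExplainer: Generating explanations for graph neural networks," NeurIPS, 2019.

[3] A. Lucic, M. ter Hoeve, G. Tolomei, M. de Rijke, and F. Silvestri, "CF-GNNExplainer: Counterfactual explanations for graph neural networks," AISTATS, 2022.

[4] J. Tan et al., "Learning and evaluating graph neural network explanations based on counterfactual and factual reasoning," WWW, 2022.

[5] M. Bajaj et al., "Robust counterfactual explanations on graph neural networks," NeurIPS, 2021.

[6] C. Sandrock, T. Gärtner, and S. Malhotra, "On the computational complexity of explaining graph neural networks," arXiv:2612.18457, 2026.

[7] R. Sato, M. Yamada, and H. Kashima, "Constant time graph neural networks," *ACM TKDD*, vol. 16, no. 5, 2022.

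[8] A. Bojchevski and S. Günnemann, "Certifiable robustness to graph perturbations," NeurIPS, 2019.

[9] R. Andersen, F. Chung, and K. Lang, "Local graph partitioning using PageRank vectors," FOCS, 2006.

[10] B. S. Baker, "Approximation algorithms for NP-complete problems on planar graphs," *J. ACM*, vol. 41, 1994.

[11] M. DeVos et al., "Excluding any graph as a minor allows a low tree-width 2-coloring," *J. Combin. Theory Ser. B*, vol. 91, 2004.

[12] E. D. Demaine, M. Hajiaghayi, and K. Kawarabayashi, "Algorithmic graph minor theory: Decomposition, approximation, and coloring," FOCS, 2005.

[13] Z. Dvořák and J.-S. Sereni, "On fractional fragility rates of graph classes," *Electron. J. Combin.*, vol. 27, 2020.

[14] J. Hodor, H. La, P. Micek, and C. Rambaud, "Centered colorings and weak coloring numbers in minor-closed graph classes," arXiv:2603.13097, 2026.

[15] M. Koutecký, A. Levin, and S. Onn, "A parameterized strongly polynomial algorithm for block structured integer programs," ICALP, 2018.

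[16] D. Knop, M. Pilipczuk, and M. Wrochna, "Tight complexity lower bounds for integer linear programming with few constraints," arXiv:1811.01296, 2018.

[17] J. Matoušek, *Geometric Discrepancy*. Springer, 1999.

[18] W. Hamilton, R. Ying, and J. Leskovec, "Inductive representation learning on large graphs," NeurIPS, 2017.

[19] J. Gasteiger, A. Bojchevski, and S. Günnemann, "Predict then propagate: Graph neural networks meet personalized PageRank," ICLR, 2019.

[20] P. Veličković et al., "Graph attention networks," ICLR, 2018.

[21] T. N. Kipf and M. Welling, "Semi-supervised classification with graph convolutional networks," ICLR, 2017.

[22] S. Arnborg, J. Lagergren, and D. Seese, "Easy problems for tree-decomposable graphs," *J. Algorithms*, vol. 12, 1991.

[23] B. Bollobás, "The isoperimetric number of random regular graphs," *European J. Combin.*, vol. 9, 1988.
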